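# Approximating the mixing constraints of a stockpile with few binary variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** In open pit mine production scheduling with a stockpile (OPMPSP+S), homogeneous mixing contributes one nonconvex constraint for each of the $T$ periods. Bley, Boland, Froyland and Zuckerberg showed that branching on the fraction reclaimed in each period, followed by a repair of the metal flows, gives feasible schedules arbitrarily close to optimal. We show that their branching can need $2^{\Omega(T)}$ subproblems at a fixed accuracy, and we give a construction that avoids this growth.

We use their model, with one stockpile and one metal, and assume nonincreasing discount factors $\delta_t$. The repair is allowed to change the net present value by $\varepsilon(\delta_2-\delta_T)$ times the undiscounted value of the metal in the mine. Let $G$ be the ratio of the highest to the mean grade, and let $K=\lceil\varepsilon^{-1}\min\{\log_2 2G,T\}\rceil$. We cover the feasible set by $\binom{T+K}{T}^{O(1)}$ polyhedra on which this guarantee holds. For fixed $\varepsilon$ and $G$ this number is polynomial in $T$, and the union has a polynomial-size formulation with $O(\log T)$ additional binary variables.

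For $T\ge4$, $G\ge2$ and $\varepsilon\le2^{-11}$, the bound is worst-case optimal among all convex covers with this guarantee, up to the constant in the exponent. If total processing capacity is at most a fixed multiple of the ore tonnage, the number of polyhedra can be made independent of $T$.

## 1 Introduction

A stockpile lets a mine postpone the processing of ore when its plant is full. Material on the stockpile is mixed, so the metal reclaimed in a period depends nonlinearly on earlier decisions. Maximising net present value (NPV) is then a nonconvex mixed-integer problem. It is usually attacked through mixed-integer linear programs (MILPs).

Bley *et al.* [2] branch on the *out-fraction*, the share of the stockpile reclaimed in a period. Their algorithm REBALANCE then restores the mixing constraints while keeping all ore flows. Their main guarantee [2, Theorem 13] is as follows. If the out-fractions of the different parts of the orebody differ by at most $\Delta_t$ in period $t$, then REBALANCE changes the NPV by at most
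$$cA\sum_{t=2}^T\delta_t\sum_{\tau=2}^t\Delta_\tau ,$$
where $c$ is the metal price and $A$ the total metal. Any accuracy can therefore be reached. However, a grid that makes every $\Delta_t$ small has exponentially many cells in $T$.

Later work has followed two lines. Moreno *et al.* [9] bound the nonlinear model from below by linear models with a fixed reclaim grade, and Tabesh and Askari-Nasab [11] use a piecewise linearisation. In the pooling literature, Gupte *et al.* [6] study discretisations, and Dey and Gupte [4] determine the worst-case ratio of piecewise linear relaxations. Beach *et al.* [1] treat long-horizon tank blending by expanding the grade of each tank in binary in every period. Discretising each period in this way takes $\Omega(T)$ binary variables. We know of no earlier relaxation that guarantees a prescribed accuracy with $o(T)$.

Our contribution is to determine how many pieces a guarantee of this kind requires. We consider one stockpile, one metal and nonincreasing discount factors, and we allow REBALANCE an additive error of $\varepsilon c(\delta_2-\delta_T)A$. With $G$ the ratio of the highest to the mean grade, the worst-case number of additional integer variables is
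$$\Theta\!\left(\log\binom{T+K}{T}\right),\qquad K=\left\lceil\frac{\min\{\log_2 2G,\;T\}}{\varepsilon}\right\rceil .$$
The same holds for the logarithm of the number of convex pieces. The upper bound (Theorem 6) holds for all $\varepsilon\in(0,1]$. The lower bound (Theorem 9) holds for $T\ge4$, $G\ge2$ and $\varepsilon\le2^{-11}$. The constants are absolute.

When processing capacity is bounded relative to the ore, the dependence on $T$ disappears (Theorem 8). On one such family of instances a constant number of linear programs attains a fixed accuracy, while the branching of [2] needs at least $2^{T/2-2}$ leaves (Theorem 10).

Our approach is to value reclaimed ore at a *book grade* and to carry the accounting error forward. The book grade is revised only when this error leaves a prescribed interval. We show that the revisions are paid for by the metal passing through the stockpile, so their number does not grow with $T$. The cumulative constraint we use extends the L-average condition of [9] to a varying grade. Carrying a rounding error forward is familiar from sigma–delta quantisation and sum-up rounding [10].

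These are worst-case bounds with unoptimised constants, and we report no computations. They do not remove the difficulty caused by the binary extraction variables.

Section 2 states the model, and Section 3 gives two families of polyhedra. Section 4 shows that few of them suffice. Section 5 contains the lower bounds.

## 2 Problem description and MINLP formulation

We use the natural formulation of [2], with $N$ aggregates and $T\ge3$ periods. Aggregate $i$ contains $R_i$ tonnes of rock, $O_i$ of ore and $A_i$ of metal, and has predecessor set $\mathcal P(i)$. All data and variables are nonnegative.

The variable $x_{i,t}$ marks aggregate $i$ as completed by period $t$. The fractions mined, processed directly and stockpiled in period $t$ are $y_{i,t}$, $z^{\rm p}_{i,t}$ and $z^{\rm s}_{i,t}$. At the start of period $t$, ore $o^{\rm p}_t$ and metal $a^{\rm p}_t$ are reclaimed, while $o^{\rm s}_t$ and $a^{\rm s}_t$ stay. New material arrives at the end of the period. We abbreviate
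$$o_t=o^{\rm p}_t+o^{\rm s}_t,\quad a_t=a^{\rm p}_t+a^{\rm s}_t,\quad o^+_t=\sum_iO_iz^{\rm s}_{i,t},\quad a^+_t=\sum_iA_iz^{\rm s}_{i,t}.$$
For all applicable indices, the constraints are
$$x_{i,t-1}\le x_{i,t},\quad x_{i,t}\le\sum_{\tau\le t}y_{i,\tau}\le1,\quad \sum_{\tau\le t}y_{i,\tau}\le x_{j,t}\ \ (j\in\mathcal P(i)),\quad z^{\rm p}_{i,t}+z^{\rm s}_{i,t}\le y_{i,t},\tag{1}$$
$$\sum_iR_iy_{i,t}\le M_t,\qquad o^{\rm p}_t+\sum_iO_iz^{\rm p}_{i,t}\le P_t,\tag{2}$$
$$o_t=o^{\rm s}_{t-1}+o^+_{t-1},\qquad a_t=a^{\rm s}_{t-1}+a^+_{t-1},\qquad o_1=a_1=o^{\rm s}_T=a^{\rm s}_T=0,\tag{3}$$
$$a^{\rm p}_t\,o_t=o^{\rm p}_t\,a_t.\tag{4}$$
Writing $v$ for the vector of all variables, we maximise
$$NPV(v)=\sum_t\delta_t\Big[c\Big(a^{\rm p}_t+\sum_iA_iz^{\rm p}_{i,t}\Big)-p\Big(o^{\rm p}_t+\sum_iO_iz^{\rm p}_{i,t}\Big)-m\sum_iR_iy_{i,t}\Big].$$
Let $S_{\rm LP}$ be the polytope (1)–(3). Let $S_{\rm NF}$ consist of its points that have binary $x$ and satisfy the mixing constraints (4). The optimal value over $S_{\rm NF}$ is $z^*$.

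Put $A=\sum_iA_i$ and $O=\sum_iO_i$. Throughout, we assume that $c,A>0$, that $A_i=0$ whenever $O_i=0$, and that $\delta_2\ge\dots\ge\delta_T$. Define
$$\bar g=A/O,\qquad g^{\max}=\max\{A_i/O_i:O_i>0\},\qquad G=g^{\max}/\bar g\ge1.$$
Every point of $S_{\rm LP}$ satisfies
$$\sum_{t<T}a^+_t\le A,\qquad \bar g\sum_{t<T}o^+_t\le A,\qquad a^+_t\le g^{\max}o^+_t.\tag{5}$$

For $v\in S_{\rm LP}$, let $f_t=o^{\rm p}_t/o_t$, with $f_t=1$ if $o_t=0$. REBALANCE [2] produces a point $\tilde v$ that differs from $v$ only in the metal flows. They are zero in period 1, and for $t\ge2$ they are
$$\tilde a_t=\tilde a^{\rm s}_{t-1}+a^+_{t-1},\qquad \tilde a^{\rm p}_t=f_t\tilde a_t,\qquad \tilde a^{\rm s}_t=(1-f_t)\tilde a_t.$$
The amount by which $v$ overstates the metal reclaimed up to period $t$ is
$$E_t=\sum_{\tau\le t}(a^{\rm p}_\tau-\tilde a^{\rm p}_\tau)=\tilde a^{\rm s}_t-a^{\rm s}_t.$$
The feasibility statement in the next lemma is from [2].

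**Lemma 1.** *Let $v\in S_{\rm LP}$.*

*(i) The point $\tilde v$ lies in $S_{\rm LP}$, satisfies (4), and has $\tilde a_t\le g^{\max}o_t$ for all $t$. If $v$ satisfies (4), then $\tilde v=v$.*

*(ii) $NPV(v)-NPV(\tilde v)=c\sum_{t=2}^{T-1}(\delta_t-\delta_{t+1})E_t$.*

*Proof.* Constraints (3) and (4) hold by construction, since $f_T=1$. The bound on $\tilde a_t$ follows from (5) by induction. Suppose that $v$ satisfies (4) and that $a_t=\tilde a_t$. Then $a^{\rm p}_t=f_ta_t$, by (4) if $o_t>0$ and because $a_t=0$ otherwise. Hence $\tilde v=v$ by induction.

The difference in (ii) equals $c\sum_{t\ge2}\delta_t(E_t-E_{t-1})$. Sum by parts, using $E_1=E_T=0$. □

Fix $\varepsilon\in(0,1]$ and put $\eta=\varepsilon A$. We call a subset of $S_{\rm LP}$ *$\varepsilon$-accurate* if each of its points satisfies
$$|NPV(v)-NPV(\tilde v)|\le\varepsilon c(\delta_2-\delta_T)A.\tag{6}$$
An *$\varepsilon$-cover* is a family of convex $\varepsilon$-accurate sets whose union contains $S_{\rm NF}$.

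By Lemma 1, (6) holds whenever $|E_t|\le\eta$ for all $t$. Our constructions have this stronger property, so each works for all nonincreasing discount factors at once.

## 3 Stronger formulations

We describe two families of $\varepsilon$-accurate polyhedra, both in the original variables. The first is the main tool. The second is used only when the grades are extremely dispersed.

### 3.1 The book grade formulation

Fix nonnegative *book grades* $\gamma=(\gamma_1,\dots,\gamma_T)$ and define
$$b_t=\sum_{\tau<t}(a^+_\tau-\gamma_\tau o^{\rm p}_\tau),\qquad r_t=b_t-\gamma_to_t,\qquad s_t=\sum_{\tau\le t}(a^{\rm p}_\tau-\gamma_\tau o^{\rm p}_\tau).$$
Here $b_t$ is the metal the stockpile would hold if every withdrawal had been at the book grade. The *reserve* $r_t$ is the part of $b_t$ that the current book grade does not account for. All three quantities are linear in $v$, so
$$C(\gamma)=\{v\in S_{\rm LP}:\ 0\le r_t\le\eta,\ \ 0\le s_t\le\eta\ \text{ for all }t\}$$
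is a polyhedron. For constant $\gamma$, the inequality $r_t\ge0$ says that the cumulative inflow has average grade at least $\gamma$, as in [9].

**Lemma 2.** *Every $v\in C(\gamma)$ has $|E_t|\le\eta$ for all $t$. Every $v\in S_{\rm NF}$ with $0\le r_t\le\eta$ for all $t$ belongs to $C(\gamma)$.*

*Proof.* Let $v\in S_{\rm LP}$, and let $\tilde s_t$ be the value of $s_t$ at $\tilde v$. We have $\tilde a_t=b_t-\tilde s_{t-1}$ and $o^{\rm p}_t=f_to_t$. Therefore
$$\tilde s_t=\tilde s_{t-1}+f_t(b_t-\tilde s_{t-1})-f_t\gamma_to_t=(1-f_t)\tilde s_{t-1}+f_tr_t.\tag{7}$$
Since $\tilde s_1=0$, all $\tilde s_t$ lie in $[0,\eta]$ whenever all $r_t$ do. The first claim follows from $E_t=s_t-\tilde s_t$. The second follows from $\tilde v=v$. □

By (7), the errors of successive periods are averaged. They do not accumulate over the horizon.

### 3.2 The discretised metal formulation

Put $\zeta=\eta/T$. For nonnegative integers $\alpha_t,\sigma_t$ $(2\le t\le T)$, let $C'(\alpha,\sigma)$ consist of the points of $S_{\rm LP}$ with
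$$\zeta\alpha_t\le a^{\rm p}_t\le\zeta(\alpha_t+1),\qquad \zeta\sigma_t\le a^{\rm s}_t\le\zeta(\sigma_t+1),\tag{8}$$
$$\alpha_to^{\rm s}_t\le(\sigma_t+1)o^{\rm p}_t,\qquad \sigma_to^{\rm p}_t\le(\alpha_t+1)o^{\rm s}_t.\tag{9}$$

**Lemma 3.** *Every $v\in C'(\alpha,\sigma)$ has $|E_t|\le\eta$ for all $t$. Every $v\in S_{\rm NF}$ belongs to some $C'(\alpha,\sigma)$ with $\sum_{t=2}^T(\alpha_t+|\sigma_t-\sigma_{t-1}|)\le4T/\varepsilon$, where $\sigma_1=0$.*

*Proof.* Since $\tilde a_t=a_t+E_{t-1}$, we have
$$E_t=(1-f_t)E_{t-1}+e_t,\qquad e_t=(1-f_t)a^{\rm p}_t-f_ta^{\rm s}_t.$$
If $o_t>0$, divide (9) by $o_t$ and use (8) to get
$$e_t\le\zeta\big[(1-f_t)\alpha_t-f_t(\sigma_t+1)+1\big]\le\zeta,\qquad e_t\ge\zeta\big[(1-f_t)(\alpha_t+1)-f_t\sigma_t-1\big]\ge-\zeta.$$
If $o_t=0$, then $\tilde a_t=0$, so $|E_t|=a^{\rm s}_t\le a_t=|E_{t-1}|$. Hence $|E_t|\le T\zeta=\eta$ throughout.

For $v\in S_{\rm NF}$, take $\alpha_t=\lfloor a^{\rm p}_t/\zeta\rfloor$ and $\sigma_t=\lfloor a^{\rm s}_t/\zeta\rfloor$. Then (8) holds, and (9) follows because (4) gives $a^{\rm p}_to^{\rm s}_t=a^{\rm s}_to^{\rm p}_t$. Finally, $\sum a^{\rm p}_t\le A$ and $\sum|a^{\rm s}_t-a^{\rm s}_{t-1}|\le2A$. The stated sum is thus at most $3T/\varepsilon+T$. □

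## 4 Solution approach

### 4.1 Overview

For each feasible schedule we construct book grades that keep its reserve in $[0,\eta]$. We then show that these grades can be recovered from an integer vector of small $\ell_1$-norm. Counting such vectors bounds the size of the cover, and numbering them gives a compact MILP.

### 4.2 Choosing the book grades

Put $n=\lceil8/\varepsilon\rceil+1$ and $\theta=1+1/n$. Let $J$ be the least integer with $\theta^J\ge1+G$. We use the grade levels
$$\gamma^{(j)}=\bar g(\theta^j-1),\qquad j=0,\dots,J.$$
Since $\theta^n\ge2$, we have $J\le n\lceil\log_2(1+G)\rceil$. By the choice of $J$, we also have $g^{\max}\le\gamma^{(J)}\le2g^{\max}$.

Fix $v\in S_{\rm LP}$. We choose $\gamma_t=\gamma^{(j_t)}$ period by period, starting from $j_1=0$. The following quantities depend only on $v$ and the choices before period $t$:
$$X_t=\sum_{\tau<t}(a^+_\tau+\bar go^+_\tau),\qquad Y_t=\sum_{\tau<t}(\gamma_\tau+\bar g)o^{\rm p}_\tau,\qquad W_t=X_t-Y_t=b_t+\bar go_t,$$
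$$\mu_t=\lfloor4X_t/\eta\rfloor-\lfloor4Y_t/\eta\rfloor+1,\qquad d_t=\lfloor n/\mu_t\rfloor.$$
The integer $\mu_t$ measures the size of the stockpile, and $d_t$ is a step length. Choosing level $j$ in period $t$ would give the reserve
$$r_t(j)=b_t-\gamma^{(j)}o_t=W_t-\bar g\theta^jo_t.$$
For $t\ge2$, start from $j=j_{t-1}$ and apply exactly one of the following rules. The final value of $j$ is $j_t$.

- **Keep.** If $0\le r_t(j)\le\eta$, do nothing.
- **Raise.** If $r_t(j)>\eta$, repeat the step $j:=\min\{j+d_t,J\}$ until $r_t(j)\le\eta/2$ or $j=J$.
- **Lower.** If $r_t(j)<0$, repeat the step $j:=\max\{j-d_t,0\}$ until $r_t(j)\ge0$.

**Lemma 4.** *The procedure is well defined and gives $0\le r_t\le\eta$ for all $t$. In period 1, and after every raise or lowering, $r_t\le\eta/2$ or $j_t=J$.*

*Proof.* We have $r_1=0$. Suppose that $0\le r_{t-1}\le\eta$. The identity
$$b_t=r_{t-1}+\gamma_{t-1}o^{\rm s}_{t-1}+a^+_{t-1}\tag{10}$$
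and (5) give $r_t(0)=b_t\ge0$ and $r_t(J)\le r_{t-1}\le\eta$. In particular $0\le Y_t\le X_t\le2A$, and hence
$$1\le\mu_t\le n,\qquad 4W_t/\eta\le\mu_t\le4W_t/\eta+2.\tag{11}$$
Thus $d_t\ge1$, and both loops terminate.

If $r_t(j)\ge0$ and $j\le j'\le j+d_t$, then
$$r_t(j)-r_t(j')=\bar g\theta^jo_t(\theta^{j'-j}-1)\le W_t(e^{1/\mu_t}-1)\le2W_t/\mu_t\le\eta/2.\tag{12}$$
Before the last step of a raise, the reserve exceeds $\eta/2$. By (12) it is positive afterwards. It is then at most $\eta/2$, or it equals $r_t(J)\le\eta$.

Before the last step of a lowering, the reserve is negative. Applying (12) at the final level gives $0\le r_t<\eta/2$. □

Let $k_t$ be the number of steps taken in period $t$, with a negative sign for a lowering. Then
$$j_t=\min\big\{J,\max\{0,\ j_{t-1}+k_t\lfloor n/\mu_t\rfloor\}\big\},\qquad\mu_1=1.\tag{13}$$
So the integers $k_t$ and $\mu_t-\mu_{t-1}$ determine $\gamma$ without reference to $v$. Their total size is independent of $T$.

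**Lemma 5.** *With $Z=10(n+J)=O(\varepsilon^{-1}\log 2G)$, we have*
$$\sum_{t=2}^T\big(|k_t|+|\mu_t-\mu_{t-1}|\big)\le Z.$$

*Proof.* The sequences $X_t$ and $Y_t$ are nondecreasing and lie in $[0,2A]$. Hence the total increase and the total decrease of $\mu_t$ are each at most $n$.

Consider a raise in period $t$, and put $\xi_t=r_t(j_{t-1})>\eta$. Let $t'$ be the latest earlier period with a raise or lowering, or $t'=1$ if there is none. Then $j_{t'}=j_{t-1}<J$, so $r_{t'}\le\eta/2$ by Lemma 4. By (10), $r_\tau(j_{\tau-1})\le r_{\tau-1}+a^+_{\tau-1}$ for every $\tau\ge2$. Consequently
$$\xi_t/2\le\xi_t-\eta/2\le\sum_{t'\le\tau<t}a^+_\tau.$$
These time intervals are disjoint for different raises. Thus $\sum\xi_t\le2A$, and there are at most $2/\varepsilon\le n/4$ raises.

Let $V^+$ and $V^-$ be the sums of $\mu_t|j_t-j_{t-1}|$ over the raises and the lowerings, respectively. For a raise by $i\le J$ levels, $r_t\ge0$ and $\theta^i\ge1+i/n$ give
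$$\xi_t=W_t-\theta^{-i}(W_t-r_t)\ge W_t(1-\theta^{-i})\ge\frac{W_t\,i}{n+J}.$$
Moreover $W_t\ge\xi_t>\eta$, so $\mu_t\le6W_t/\eta$ by (11). Therefore
$$V^+\le\frac{6(n+J)}{\eta}\sum\xi_t\le\frac{12(n+J)}{\varepsilon}\le\frac32n(n+J).$$
Summation by parts, with $j_1=0$, gives
$$V^--V^+=\sum_{t=2}^T\mu_t(j_{t-1}-j_t)=\sum_{t=2}^T(\mu_t-\mu_{t-1})j_{t-1}-\mu_Tj_T\le nJ.$$

A step of full length $d_t$ contributes $\mu_td_t\ge n/2$ to $V^++V^-$. There are thus at most $6(n+J)+2J$ such steps.

Any shorter step ends a raise at level $J$ or ends a lowering at level $0$. A raise must occur before the first lowering that ends at $0$, and between any two such lowerings. So there are at most $n/2$ shorter steps. Altogether $\sum|k_t|\le8(n+J)$, and the claim follows. □

### 4.3 The cover and its MILP formulation

For positive integers $T$ and $K$, put
$$B(T,K)=\min\{T,K\}\,\log_2\frac{T+K}{\min\{T,K\}}.$$
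The usual binomial estimates give $B(T,K)\le\log_2\binom{T+K}{T}\le3B(T,K)$. The binomial coefficient is monotone in $T$ and $K$, and $B$ is homogeneous of degree one. Changing the arguments by bounded factors therefore changes $B$ by a bounded factor.

**Theorem 6.** *Consider any instance satisfying the assumptions of Section 2. Let $\varepsilon\in(0,1]$ and $K=\lceil\varepsilon^{-1}\min\{\log_22G,T\}\rceil$.*

*(i) There is an $\varepsilon$-cover by $2^{O(B(T,K))}$ polyhedra, each obtained by adding $O(T)$ inequalities to $S_{\rm LP}$.*

*(ii) For rational data and $\varepsilon$, the union of this cover has a MILP formulation with $O(B(T,K))$ additional binary variables. Its size is polynomial in the input length and $1/\varepsilon$.*

*Proof.* If $\log_22G\le T$, use the polyhedra $C(\gamma)$ with Lemmas 2, 4 and 5. Otherwise use the polyhedra $C'(\alpha,\sigma)$ with Lemma 3.

In either case, every feasible schedule lies in a polyhedron specified by an integer vector of length at most $2T$ and $\ell_1$-norm at most an integer $Z'=O(K)$. Splitting into positive and negative parts gives a nonnegative integer vector of length $4T$ with sum at most $Z'$. There are $\binom{4T+Z'}{4T}=2^{O(B(T,K))}$ of these. A vector that gives some $\mu_t\notin[1,n]$, or a negative $\alpha_t$ or $\sigma_t$, is assigned the polyhedron with all parameters zero. This proves (i).

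For (ii), let the new binary variables spell the lexicographic rank of the vector. Ranks out of range also receive the zero parameters. The vector can be recovered from its rank in time polynomial in $T$ and $Z'$, by comparing binomial coefficients one coordinate at a time [3]. With (13), a polynomial-size Boolean circuit therefore computes the indicators of $j_t=j$, or those of the possible values of $(\alpha_t,\sigma_t)$.

Represent its gates by continuous variables in the standard way. Use $1-u$ for a negation, and $\max\{0,u+u'-1\}\le u''\le\min\{u,u'\}$ for a conjunction. Binary inputs force all gates to their correct values.

In the first case, it remains to model the products $\gamma_to^{\rm p}_t$ and $\gamma_to^{\rm s}_t$. If $u_{t,j}$ indicates $j_t=j$, write $o^{\rm p}_t=\sum_jo^{\rm p}_{t,j}$ with $0\le o^{\rm p}_{t,j}\le Ou_{t,j}$. Then $\gamma_to^{\rm p}_t=\sum_j\gamma^{(j)}o^{\rm p}_{t,j}$, and likewise for $o^{\rm s}_t$.

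In the second case, each period has polynomially many possible systems (8)–(9). All flows are bounded, so the indicators can select the right system through big-$M$ constraints. □

**Corollary 7.** *Let $v$ maximise the NPV over the points of this cover with binary $x$. Then $\tilde v\in S_{\rm NF}$ and*
$$NPV(\tilde v)\le z^*\le NPV(v)\le NPV(\tilde v)+\varepsilon c(\delta_2-\delta_T)A.$$
*The point $v$ can be found by solving $T^{O(\varepsilon^{-1}\log2G)}$ MILPs whose only integer variables are $x$.*

*Proof.* Use Lemma 1, the definition of an $\varepsilon$-cover, and $\binom{T+K}{T}\le(T+1)^K$. □

If $x$ is prescribed, these MILPs are linear programs. For fixed $\varepsilon$ and $G$, the remaining nonconvex problem is then solved to this accuracy in polynomial time.

### 4.4 Bounded processing capacity

Dividing the life of a mine into shorter periods does not change its total processing capacity. This suggests the parameter $\kappa=\max\{1,\sum_tP_t/O\}$. When $\kappa$ is bounded, the times at which the book grade changes need only be known roughly.

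**Theorem 8.** *Under the assumptions of Theorem 6, there is an $\varepsilon$-cover by*
$$2^{O(\varepsilon^{-1}\log(2G)\,\log(2G\kappa/\varepsilon))}$$
*polyhedra, whatever the values of $N$ and $T$.*

*Proof.* Put $\eta'=\eta/3$, take $Z$ and $J$ from Section 4.2 with $\varepsilon/3$ in place of $\varepsilon$, and let $\pi=\eta'/(2g^{\max}Z)$. Partition $\{2,\dots,T\}$ greedily into intervals, each a single period or of total processing capacity at most $\pi$. Any two consecutive intervals together have capacity above $\pi$. Their number is therefore $T'\le1+12G\kappa Z/\varepsilon$.

Given $v\in S_{\rm NF}$, construct $\gamma$ with reserves in $[0,\eta']$. By Lemma 5 it changes at most $Z$ times. Let $D$ be the union of the intervals on which $\gamma$ is not constant. None of these is a single period, so $\sum_{t\in D}P_t\le Z\pi$.

Let $\gamma'$ equal $0$ on $D$ and $\gamma$ elsewhere, and let $r'_t,s'_t$ refer to $\gamma'$. Associate with $(\gamma',D)$ the polyhedron of points of $S_{\rm LP}$ satisfying
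$$0\le r'_t\le2\eta'\quad(t\notin D),\qquad\qquad 0\le s'_t\le\eta\quad(\text{all }t).\tag{14}$$
The schedule $v$ satisfies the first group of inequalities. Indeed, for $t\notin D$,
$$r'_t-r_t=\sum_{\tau\in D,\ \tau<t}\gamma_\tau o^{\rm p}_\tau\in[0,\,2g^{\max}Z\pi]=[0,\eta'].$$

Now take any point of $S_{\rm LP}$ satisfying the first group. Outside $D$, apply (7). In $D$, the quantity $\tilde s'_t$ increases by $\tilde a^{\rm p}_t\in[0,g^{\max}P_t]$. By induction,
$$0\le\tilde s'_t\le2\eta'+g^{\max}\sum_{\tau\in D,\ \tau\le t}P_\tau\le\eta.$$
As in Lemma 2, the polyhedron (14) is $\varepsilon$-accurate and contains $v$.

To specify $(\gamma',D)$, list the changes of $\gamma$ in order. For each, record its interval, its new level, and whether it occurs in the first period of that interval. There are at most $(2T'(J+1)+1)^Z$ such lists. □

## 5 Worst-case results

### 5.1 Arbitrary convex covers

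We show that Theorem 6 has the right order in $T$, $G$ and $\varepsilon$ simultaneously. The statement concerns relaxations that contain all feasible schedules and are repaired by REBALANCE. It is not a lower bound on the running time of arbitrary algorithms. The parity argument at the end of the proof is the midpoint lemma of Lubin, Zadik and Vielma [8].

**Theorem 9.** *Let $T\ge4$, $G\ge2$ and $0<\varepsilon\le2^{-11}$, and define $K$ as in Theorem 6. There is an instance with $T$ periods, two aggregates, grade ratio $G$ and a constant interest rate for which the following hold.*

*(i) Every $\varepsilon$-cover has $2^{\Omega(B(T,K))}$ members.*

*(ii) Suppose an $\varepsilon$-accurate set containing $S_{\rm NF}$ is the projection of those points of a convex set at which $x$ and $\beta$ further variables are integral. Then $\beta=\Omega(B(T,K))$.*

*Proof.* Take $(O_1,A_1)=(1,1)$ and $(O_2,A_2)=(G-1,0)$, with no precedences. Let $R_i=O_i$, $M_t=P_t=G$, $c=1$, $p=m=0$ and $\delta_t=(1+\frac1{2T})^{-t}$. Put $k_0=\lfloor T/4\rfloor$.

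The differences $\delta_t-\delta_{t+1}$, $2\le t<T$, are within a factor 2 of each other, and at least half of them have $t\ge2k_0+1$. Hence
$$\delta_{2k_0+1}-\delta_T\ge(\delta_2-\delta_T)/4.\tag{15}$$
We construct many feasible schedules whose pairwise midpoints violate (6).

*The schedules.* Choose $k$ consecutive windows of $w\ge2$ periods within $\{2,\dots,2k_0+1\}$; the values of $k$ and $w$ are fixed below. Put $\phi=1/(2k)$ and $\rho=\min\{1,(\ln G)/k\}$. Every schedule has $x=0$, stockpiles aggregate 1 in period 1, makes one *move* in each window, and empties the stockpile in period $T$.

A move uses two periods $t'<t''$ of its window and a parameter $\omega\in[0,1]$. Let $o$ be the ore on the stockpile at the start of the window, and put $\lambda=1-\phi\omega$ and $\nu=1+\rho\omega$.

- In period $t'$, reclaim until $\lambda o$ remains. Then add aggregate 2 to reach $\lambda\nu o$.
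- In period $t''$, reclaim until $(1-\phi)\nu o$ remains. Then add aggregate 2 to reach $(1-\phi)(1+\rho)o$.

Metal flows obey (4). Every move thus multiplies the metal by $1-\phi$ and the ore-to-metal ratio by $1+\rho$. The metal never exceeds 1, so the ore added totals at most $(1+\rho)^k-1\le G-1$. All these schedules are feasible, and their stockpiles agree at the window boundaries.

*Midpoints.* Let $v$ be the midpoint of two schedules. Suppose that in a given window their moves use the same periods $t',t''$, with parameters $\omega,\omega'$. Denote averages by bars. Under REBALANCE, the metal of $v$ is multiplied by $\bar\lambda$ in period $t'$ and by $(1-\phi)\bar\nu/\overline{\lambda\nu}$ in period $t''$. We have
$$\overline{\lambda\nu}=\bar\lambda\bar\nu-\phi\rho(\omega-\omega')^2/4,\qquad\bar\lambda\bar\nu\le2.$$
The product of the two factors is therefore at least $(1-\phi)\big(1+\phi\rho(\omega-\omega')^2/8\big)$. In $v$ itself, the metal is multiplied by $\bar\lambda$ in period $t'$ and by $1-\phi$ over the whole window.

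If every window is of this form, it follows that $E_t\ge0$ for all $t$. Suppose also that $|\omega-\omega'|\ge\Delta$ in more than $k/8$ windows. Since $(1-\phi)^k\ge1/2$,
$$E_t>\frac12\cdot\frac k8\cdot\frac{\phi\rho\Delta^2}8=\frac{\rho\Delta^2}{256}\qquad(2k_0+1\le t<T).$$
By Lemma 1 and (15), $v$ violates (6) provided that
$$\rho\Delta^2\ge1024\,\varepsilon.\tag{16}$$

*Counting.* Suppose each window offers $Q\ge2$ moves, any two of which can be written on common periods with parameters at least $\Delta$ apart. A schedule is then a word of length $k$. A Hamming ball of radius $k/8$ contains at most
$$Q^{k/8}\sum_{i\le k/8}\binom ki\le Q^{k/8}2^{0.55k}\le Q^{3k/4}$$
words. Greedy selection [5] gives a set $\mathcal V$ of at least $Q^{k/4}$ schedules, any two of which differ in more than $k/8$ windows.

Let $K_0=\lfloor\min\{\ln G,k_0\}/(1024\varepsilon)\rfloor$. Then $K_0\ge1$, $K_0=\Theta(K)$ and $k_0=\Theta(T)$.

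If $K_0\le k_0$, take $k=K_0$ and $w=\lfloor2k_0/k\rfloor$. Use the $Q=w$ moves that take place entirely in a single period. Two different ones are the cases $\omega=1$ and $\omega=0$ for a common pair of periods, so $\Delta=1$. Condition (16) holds because $k\le(\ln G)/(1024\varepsilon)$ and $1024\varepsilon\le1$. Also $Q^2\ge w+1>(k_0+K_0)/K_0$.

If $K_0>k_0$, take $k=k_0$, $w=2$ and $L=\lfloor\sqrt{K_0/k_0}\rfloor$. Use the $Q=L+1$ moves with $\omega\in\{0,1/L,\dots,1\}$, so $\Delta=1/L$. Condition (16) holds because $\rho\ge1024\varepsilon K_0/k_0$. Also $Q^3\ge2K_0/k_0\ge(k_0+K_0)/k_0$.

In both cases $\log_2|\mathcal V|\ge B(k_0,K_0)/12=\Omega(B(T,K))$. No convex $\varepsilon$-accurate set contains two members of $\mathcal V$, which proves (i).

For (ii), lift each member of $\mathcal V$ to the formulation. If $2^\beta<|\mathcal V|$, two lifts agree modulo 2 in the $\beta$ integer variables. Both have $x=0$, so their midpoint is feasible for the formulation. Its projection violates (6), a contradiction. □

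### 5.2 Branching on out-fractions

Finally, we show that the exponential growth in the method of [2] cannot be removed by a better analysis or a better choice of branches.

The aggregate tracking relaxation of [2] has variables $z^{\rm s,p}_{i,t}$ and $z^{\rm s,s}_{i,t}$ for the fractions of aggregate $i$ reclaimed and retained. They obey the stockpile balance for each aggregate, and their weighted sums are the ore and metal flows. Every feasible schedule has a representation in which all aggregates share the out-fraction $f_t$ [2, Theorem 2].

An *out-fraction tree* starts from this linear relaxation. Each branching either fixes a variable $x_{i,t}$ or picks a period $t$ and a threshold $\psi$. In the latter case, one child imposes
$$z^{\rm s,p}_{i,t}\le\psi\,(z^{\rm s,p}_{i,t}+z^{\rm s,s}_{i,t})\qquad\text{for all }i,$$
and the other imposes the reverse inequalities. We also allow the cuts of [2, Section 4.4]. Each of these is implied by the relaxation, holds whenever $x=0$, or has the form $z^{\rm s,p}_{i,t}+z^{\rm s,s}_{j,t}\le1$.

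**Theorem 10.** *Let $T\ge4$ and $\varepsilon=1/50$. There is an instance with $N=3$ and $G=\kappa=3/2$ with the following property. Any out-fraction tree whose leaves all have LP value at most $z^*+\varepsilon c(\delta_2-\delta_T)A$ has at least $2^{T/2-2}$ leaves.*

*Proof.* Put $H=T-2$. Take $(O_i)=(1,1,2)$, $(A_i)=(3,1,4)$ and $(R_i)=(200,200,2)$, with no precedences, $c=1$ and $p=m=0$. The remaining data are as follows.

| | $t=1$ | $2\le t<T$ | $t=T$ |
|---|---|---|---|
| $M_t$ | $400$ | $2/H$ | $2$ |
| $P_t$ | $0$ | $2/H$ | $4$ |
| $\delta_t$ | $1$ | $1$ | $1/2$ |

The allowed gap is $0.08$. Let $F_i$ be the fraction of aggregate $i$ processed before period $T$. Then
$$2\,NPV=(\text{total metal processed})+2\,(\text{ore processed before }T)+F_1-F_2.\tag{17}$$

Consider a feasible schedule. Let $z=z^{\rm s}_{2,1}$, and let $\ell_i$ be the fraction of aggregate $i$ mined after period 1. The mining capacities give $\ell_1+\ell_2\le0.02$. A common fraction $F$ of all material stockpiled in period 1 is reclaimed before $T$. Hence $F_1\le F+\ell_1$ and $F_2\ge Fz\ge F-1+z$. The total metal processed is at most $7+z+\ell_2$, and the ore processed before $T$ is at most 2. So (17) gives $z^*\le6.01$.

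Now consider the $2^{H-1}$ vectors $f$ with $f_1=0$, $f_2=1/H$, $f_T=1$ and $f_t\in\{0,1/H\}$ otherwise. Send each down the tree, taking the child $x_{i,t}=0$ or a child whose threshold condition $f_t$ satisfies. For a leaf reached by some vector, let $f^+$ and $f^-$ be the coordinatewise maximum and minimum of the vectors reaching it. If they differ in $d$ coordinates, at most $2^d$ vectors reach that leaf.

We construct a point of the leaf's relaxation with $x=0$. Stockpile aggregates 1 and 2 entirely in period 1, and reclaim them with out-fractions $f^+$ and $f^-$, respectively. This uses at most $2/H$ of processing capacity in each period $2\le t<T$. Fill the rest of that capacity directly from aggregate 3, and process everything left in period $T$.

The mining capacities and all branching inequalities on the path hold. The cuts hold too, because $z^{\rm s,p}_{i,t}\le1/H$ and $z^{\rm s,s}_{j,t}\le1-1/H$ for $2\le t<T$, while $z^{\rm s,s}_{j,t}=0$ for $t\in\{1,T\}$.

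By (17), this point has value $6+(F_1-F_2)/2$, where
$$F_1-F_2=\prod_{t<T}(1-f^-_t)-\prod_{t<T}(1-f^+_t)\ge\frac dH\Big(1-\frac1H\Big)^{H-1}\ge\frac d{eH}.$$
The leaf has value at most $6.09$, so $d\le0.18\,eH<H/2$. There are therefore at least $2^{H-1-H/2}=2^{T/2-2}$ leaves. □

These instances have no precedences, so we may set $x=0$. Theorem 8 then solves them to the same accuracy with a number of linear programs bounded independently of $T$.

## A List of Notation

| Symbol | Meaning |
|---|---|
| $N$, $T$ | numbers of aggregates and periods |
| $M_t$, $P_t$, $\delta_t$ | mining capacity, processing capacity, discount factor |
| $c$, $p$, $m$ | metal price, processing cost, mining cost |
| $A$, $O$, $\bar g$ | total metal, total ore, mean grade |
| $G$, $\kappa$ | $g^{\max}/\bar g$ and $\max\{1,\sum_tP_t/O\}$ |
| $\varepsilon$, $\eta$ | accuracy and metal tolerance $\varepsilon A$ |
| $\tilde v$, $E_t$ | output of REBALANCE and cumulative metal error |
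| $\gamma_t$, $r_t$ | book grade and reserve |
| $K$ | $\lceil\varepsilon^{-1}\min\{\log_22G,T\}\rceil$ |
| $B(T,K)$ | $\log_2\binom{T+K}{T}$, up to a factor 3 |
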